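\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Worst-Case Efficiency of On-Chain Auctions with Deposits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the on-chain second-price auction studied by Schlegel and Mamageishvili, bidders move in turn and back a sealed bid with a public deposit that costs $c$ per unit. Equilibria can misallocate the item. We determine the allocative efficiency in the worst case over distributions and Perfect Bayesian Equilibria as $c\to0$. The worst distribution may depend on $c$.

For two bidders with i.i.d.\ valuations the limit is exactly $25/27$. With uncapped deposits it is approached, for continuous positive densities, by pooling equilibria that satisfy the intuitive criterion. For $n$ bidders with arbitrary, possibly correlated, private valuations and unrefined beliefs, the limit is exactly $1-1/(2+\sqrt{2n/(n-1)})$. This is $3/4$ for two bidders, where independent valuations suffice, and it decreases to $1/\sqrt2$. For fixed $0<c<1$ and unrefined beliefs, the worst-case efficiency decays exponentially in $n$, even for independent valuations. With hidden deposits, in contrast, the efficiency is always at least $1-nc$.
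\end{abstract}

\section{Introduction}

A smart contract can collect only the money it holds. Sealed-bid auctions on a blockchain therefore ask each bidder to lock up at least his bid, and later bidders see the locked amount. Schlegel and Mamageishvili~\cite{SM} model this as a signalling game between two bidders with i.i.d.\ valuations, who pay a cost $c$ per unit deposited. They construct equilibria with over-depositing, entry deterrence and misallocation. Their pooling equilibrium is stated for large enough $c$ and verified at $c=0.22$. We ask how far such examples can be pushed when depositing is cheap.

Consider the following instance with $c=1\%$. Bidder~1 values the item at $200$, except that with probability $0.01$ he values it at $99$. Independently, bidder~2 values it at $100$ with probability $0.52$ and at $102$ otherwise. Both types of bidder~1 deposit $100$. Bidder~2 matches this and wins the tie if his valuation is $102$, and otherwise stays out. The high type of bidder~1 thus gets the item for free with probability $0.52$ and earns $103$. Any other deposit is attributed to type $99$ and draws in both types of bidder~2, so it earns at most $101$. This is an equilibrium, and it realizes only $77\%$ of the optimal welfare.

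The loss comes from \emph{under}-depositing. A small public deposit is a commitment not to fight. Weak rivals reward it by staying out, which an arbitrarily small cost is enough to make optimal. The first bidder accepts losing to slightly stronger rivals in exchange for not paying the weak ones. The arrangement has a limit, because he can always deposit his valuation and force an ordinary second-price auction. We compute this limit. Efficiency means the expected valuation of the winner divided by the expected highest valuation.
\begin{enumerate}
\item With two i.i.d.\ bidders, as in~\cite{SM}, every equilibrium has efficiency at least $25/27-2c$. As $c\to0$, the value $25/27$ is approached by pooling equilibria with three deposit levels. They satisfy the intuitive criterion~\cite{CK}, the refinement used in~\cite{SM}.
\item With $n$ bidders and any joint distribution of private valuations, every equilibrium has efficiency at least $\alpha_n(1-nc)$, where
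\begin{equation}\label{alpha}
\alpha_n:=1-\frac{1}{2+\sqrt{2n/(n-1)}}.
\end{equation}
Thus $\alpha_2=3/4$, $\alpha_3=\sqrt3-1$ and $\alpha_n\downarrow1/\sqrt2$. For every $n$ the constant is tight as $c\to0$. The example has independent valuations for $n=2$ and correlated valuations for $n\geq3$.
\item The dependence on $nc$ is necessary. For $n\ge3$ and $0<c<1$ the worst-case efficiency lies between $\frac12(1-c)^n$ and $(1+c)^{-(n-2)}$, whether or not valuations are independent.
\end{enumerate}
The distributions in our examples depend on $c$, and we claim the intuitive criterion only in the first item. Appendix~\ref{simultaneous} shows that hidden deposits guarantee efficiency $1-nc$. The losses that survive as $c\to0$ are therefore due to visibility.

\subsection{Literature}

The model, and the idea of deterring entry by pooling on one deposit, are from~\cite{SM}. We know of no earlier worst-case efficiency bounds for this auction. Deterrence through costly early moves is studied by Fishman~\cite{Fishman}, H\"orner and Sahuguet~\cite{HS} and Che and Klumpp~\cite{CheKlumpp}. Avery~\cite{Avery} shows how an opening bid can coordinate bidders on softer competition. Beno\^it and Krishna~\cite{BK} let bidders choose their budgets before a sale of several objects. Paes Leme, Syrgkanis and Tardos~\cite{PST} use cheap signals and threats to obtain unbounded inefficiency in a sequence of second-price auctions for many items. Our examples have one item, and nobody bids above his valuation.

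Our guarantees follow the price of anarchy method of adding up deviation inequalities~\cite{CKS,ST}. Lucier and Paes Leme~\cite{LP} observed that deviations which depend only on a bidder's own valuation can handle correlation. For second-price rules without overbidding, the usual unweighted sum gives the constant $1/2$. We obtain exact constants by weighting each inequality according to what the bidder does in equilibrium. For comparison, the sealed-bid first-price auction with independent valuations has worst-case efficiency $1-1/e^2\approx0.865$~\cite{JL}. Public deposits push the second-price auction below this with only two independent bidders.

\section{Model and Results}

There are $n\geq2$ bidders. Valuations $v_1,\dots,v_n\in[0,1]$ are drawn from a commonly known joint distribution, and each bidder learns his own. Bidders move in the order $1,\dots,n$. Bidder $i$ sees the earlier deposits, but not the earlier bids, and chooses a deposit $d_i\geq0$ and a bid $b_i\leq d_i$. The highest bidder $w$ wins and pays the second highest bid. Ties go to the later bidder. Every bidder bears the cost $cd_i$, where $c>0$. To \emph{stay out} is to deposit $0$.

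Given the deposit, the bid
$$b_i=\min\{v_i,d_i\}$$
is optimal whatever the others do. As in~\cite{SM}, bidders use it at every history. We do not cap deposits, so the game is invariant under scaling, and we state some examples in other units. If there is a cap $\bar d$, Proposition~\ref{iidexample} remains valid for $\bar d\geq1/c$ and the other propositions for $\bar d\geq1$.

An \emph{equilibrium} is a Perfect Bayesian Equilibrium: play is optimal at every history given beliefs, and beliefs follow Bayes' rule where it applies. Our guarantees allow mixed strategies. Our examples use pure strategies, and their beliefs stay within the support of the prior. Let
$$W:=E[v_w],\qquad \OPT:=E[\max_i v_i]>0.$$
The \emph{efficiency} of an equilibrium is $W/\OPT$. It measures allocation only. Subtracting deposit costs would make our examples worse, and our guarantees do not cover those costs. The \emph{worst-case efficiency} of a class of distributions, for given $n$ and $c$, is the infimum over the class and over equilibria.

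The guarantees rest on the option to deposit one's valuation. Let $u_i\geq0$ be bidder $i$'s realized profit before deposit costs, and let
$$T_i:=\max\{b_1,\dots,b_{i-1},v_{i+1},\dots,v_n\},\qquad I_i:=(v_i,d_1,\dots,d_i).$$

\begin{lemma}\label{security}
In every equilibrium, $E[u_i\mid I_i]\geq E[(v_i-T_i)^+\mid I_i]-cv_i$ almost surely.
\end{lemma}

\begin{proof}
If bidder $i$ deposits $v_i$, the earlier bids are unchanged and no later bid exceeds the valuation of its bidder. So he earns at least $(v_i-T_i)^+-cv_i$. Given $(v_i,d_1,\dots,d_{i-1})$, his equilibrium deposit is optimal and his own randomization is independent of $T_i$. Dropping the cost $cd_i$ of that deposit gives the claim.
\end{proof}

\subsection{Two identically distributed bidders}

\begin{proposition}\label{iidbound}
For two bidders with i.i.d.\ valuations, every equilibrium has efficiency at least $\frac{25}{27}-2c$.
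\end{proposition}

To see where the constant comes from, let valuations be near $4/9$ with probability $3/5$ and near $1$ otherwise. Then $\OPT\approx4/5$. Suppose bidder~1 deposits about $4/9$. If the lower cluster is narrow, the deposit cost decides which of its members enter. Let $x$ be the probability that bidder~2 stays out. A high type of bidder~1 then earns about $x$, while an open contest would give him $\frac35\cdot\frac59=\frac13$. So $x$ can be as low as $1/3$, and the loss is
$$\tfrac25\left(\tfrac35-\tfrac13\right)\tfrac59=\tfrac{2}{27}\cdot\tfrac45 .$$
In the exact construction the very lowest types stay out. The very highest types make a large over-deposit, which lets the equilibrium pass the intuitive criterion. Both groups have vanishing probability as $c\to0$.

\begin{proposition}\label{iidexample}
Let $\gamma>0$. For every sufficiently small $c$ there is a distribution with a continuous, strictly positive density on $[0,1]$ for which the game with two i.i.d.\ bidders has a pooling equilibrium with three deposit levels that satisfies the intuitive criterion and has efficiency at most $\frac{25}{27}+\gamma$.
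\end{proposition}

\begin{corollary}
For two i.i.d.\ bidders, the worst-case efficiency tends to $25/27$ as $c\to0$, with or without the intuitive criterion.
\end{corollary}

\subsection{Arbitrary valuations}

In the symmetric model a strong first bidder meets a weak second bidder only part of the time. Without symmetry this can be the typical case, as in the introduction.

\begin{proposition}\label{generalbound}
For $n$ bidders and any joint distribution of valuations, every equilibrium has efficiency at least $\alpha_n(1-nc)$, with $\alpha_n$ as in~\eqref{alpha}.
\end{proposition}

In the matching example, $n-1$ strong bidders with decreasing valuations all make the same small deposit and lose to a weak last bidder. Each hopes that the deposits before his are bluffs and that he will win almost for free.

\begin{proposition}\label{generalexample}
Let $n\geq2$ and $\gamma>0$. For every sufficiently small $c$ there is a joint distribution with finite support and an equilibrium with efficiency at most $\alpha_n+\gamma$. For $n=2$ the valuations can be taken independent.
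\end{proposition}

\begin{corollary}
For fixed $n$ and arbitrary joint distributions, the worst-case efficiency tends to $\alpha_n$ as $c\to0$. For two independent bidders it tends to $3/4$.
\end{corollary}

\subsection{Many bidders at a fixed cost}

A bidder can be kept out by a successor whose valuation is lower than his by a factor of almost $1+c$. The successor can be kept out in the same way, and these factors multiply.

\begin{proposition}\label{many}
Let $n\geq3$ and $0<c<1$. For any joint distribution, every equilibrium has efficiency at least $\frac12(1-c)^n$. For independent valuations, the worst-case efficiency is at most $(1+c)^{-(n-2)}$.
\end{proposition}

For $c\leq1/2$, the worst-case efficiency is therefore bounded away from zero exactly when $nc$ is bounded. The example attributes unexpected deposits to bidders with valuation zero, so it relies on unrefined beliefs.

\section{Conclusion}

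Cheaper deposits and hidden deposits are two of the remedies proposed in~\cite{SM}. In the worst case the first does not suffice. However small $c$ is, public deposits can destroy about $2/27$ of the welfare with two i.i.d.\ bidders and about a quarter with two independent bidders. Hiding the deposits as well reduces the loss to at most $2c$.

Two questions remain open. For $n\geq3$ independent bidders, we place the worst-case efficiency as $c\to0$ only between $\alpha_n$ and $3/4$. (For the upper end, add bidders with valuation zero at the front of the two-bidder example.) We also have not determined the effect of the intuitive criterion outside the two-bidder i.i.d.\ model, or of stronger refinements within it.

\appendix

\section{Simultaneous depositing}\label{simultaneous}

Suppose deposits are hidden, and fix any joint distribution and Bayesian Nash equilibrium. Let $\beta_i:=\max_{j\neq i}b_j$, which now does not react to $d_i$. Depositing $v_i$ earns $(v_i-\beta_i)^+-cv_i$, while the equilibrium profit is at most $(v_i-\beta_i)^+\mathbf 1\{i=w\}$. Hence
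$$E[(v_i-\beta_i)^+\mathbf 1\{i\neq w\}]\leq cE[v_i].$$
For $i\neq w$ we have $\beta_i=b_w\leq v_w$. Therefore $\OPT-W\leq\sum_iE[(v_i-v_w)^+]\leq nc\,\OPT$.

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{iidbound}]
Let $F$ be the distribution function and $\varepsilon:=2/27$. Write $\OPT-W=L_1+L_2$ with
$$L_1:=E[(v_1-v_2)^+\mathbf 1\{w=2\}],\qquad L_2:=E[(v_2-v_1)^+\mathbf 1\{w=1\}].$$
We have $T_2=b_1\leq v_1$ and $u_2=(v_2-b_1)^+\mathbf 1\{w=2\}$. So Lemma~\ref{security} gives $L_2\leq cE[v_2]\leq c\,\OPT$. It remains to show $L_1\leq(\varepsilon+c)\OPT$.

\emph{Step 1: bidder 1's payoff.} Fix bidder~2's strategy. Let $U(t)$ be the supremum of the expected profit of bidder~1 with valuation $t\geq0$ over all pairs $0\leq b\leq d$. Each pair gives an affine function of $t$ whose slope is the probability of winning. So $U$ is convex, $U(0)=0$, and its right derivative $x(t)\in[0,1]$ is nondecreasing. Depositing $v$ earns at least $E[(v-v_2)^+]-cv$, so
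$$\int_0^v(x(t)-F(t)+c)\,dt\geq0\qquad\text{for all }v\in[0,1].$$
Let $\theta(t):=\min\{1-F(t),\varepsilon/x(t)\}$, with $\varepsilon/0=\infty$. This function is nonnegative and nonincreasing, so each set $\{t:\theta(t)>y\}$ is an interval starting at $0$. Integrating over $y>0$ gives
\begin{equation}\label{weighted}
\int_0^1\theta(x-F)\,dt\geq-c\int_0^1\theta\,dt\geq-cE[v_1].
\end{equation}

\emph{Step 2: the loss.} After an on-path deposit, all types of bidder~2 have the same posterior distribution function $H$ for $b_1$. Bidder~2 deposits exactly his bid $\beta$, which maximizes $v_2H(\beta)-C(\beta)$. Here $C(\beta):=\int_{[0,\beta]}t\,dH(t)+c\beta$ is strictly increasing. Suppose types $v_2<v_2'$ had optimal bids $\beta>\beta'$. Adding their optimality conditions gives $H(\beta)=H(\beta')$. Then $\beta'$ is strictly better than $\beta$, a contradiction. So bids are nondecreasing in $v_2$.

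Condition on $(v_1,d_1)$ and let $q$ be the probability that bidder~1 wins. By monotonicity, the events $\{v_2\leq t\}$ and $\{w=1\}$ are nested up to null sets. Hence $\Pr[v_2\leq t,\,w=2]=(F(t)-q)^+$, and the conditional loss is $\int_0^{v_1}(F(t)-q)^+dt$. Bidder~1's action attains $U(v_1)$, so $q$ is a subgradient of $U$ at $v_1$, and $q\geq x(t)$ for $t<v_1$. Taking expectations,
\begin{equation}\label{L1}
L_1\leq\int_0^1(1-F)(F-x)^+dt.
\end{equation}

\emph{Step 3: a pointwise inequality.} We claim that at every $t$,
\begin{equation}\label{pointwise}
(1-F)(F-x)^++\theta(x-F)\leq\varepsilon(1-F^2).
\end{equation}
If $x>F$, the left side is at most $\varepsilon(1-F/x)\leq\varepsilon(1-F)$. If $x=F$, or if $x<F$ and $\theta=1-F$, it is zero. In the remaining case $x<F$ and $\theta=\varepsilon/x<1-F$, so $F(1-F)>\varepsilon$. The left side is then
$$F(1-F)+\varepsilon-x(1-F)-\frac{\varepsilon F}{x}\leq\left(\sqrt{F(1-F)}-\sqrt\varepsilon\right)^2.$$
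It suffices to show $\sqrt{F(1-F)}\leq\sqrt\varepsilon\,(1+\sqrt{1-F^2})$. Substituting $F=2r/(1+r^2)$ with $r\in[0,1]$ gives
$$\frac{F(1-F)}{(1+\sqrt{1-F^2})^2}=\frac{r(1-r)^2}{2}\leq\frac2{27},$$
which proves~\eqref{pointwise}. Since $\OPT=\int_0^1(1-F^2)\,dt$, inequalities \eqref{weighted}--\eqref{pointwise} give $L_1\leq\varepsilon\,\OPT+cE[v_1]\leq(\varepsilon+c)\OPT$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{iidexample}]
Fix $0<\delta\leq1/20$. Throughout, $c$ is sufficiently small given $\delta$. Put
$$a:=\tfrac49,\qquad x:=\tfrac13+2\delta,\qquad \eta:=c^2,\qquad \bar v:=\tfrac1{1+c}.$$

\emph{The distribution.} Let $F_0$ have mass $3/5$ on $[a,(1+c/2)a]$, with a symmetric triangular density. Let it have mass $2/5$ on $[1-\delta,1]$, with a density that rises linearly from zero. Define $F(t):=(1-\eta)F_0(t)+\eta t$. Its density is continuous and positive, and $F(t)=\eta t$ for $t\leq a$. On $[1-2\delta,1]$ we have $1-F_0(t)\geq(1-t)/(5\delta)\geq4(1-t)$, so
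\begin{equation}\label{tail}
1-F(t)\geq2(1-t)\qquad\text{for }1-2\delta\leq t\leq1.
\end{equation}

\emph{The deposit levels.} Define $s$ by $F(s)=x$. Then $a<s<(1+c/2)a$. For $0<t\leq a$ let
$$g(t):=ct+E\big[\min\{v_1,t\}\mid ct/x\leq v_1<\bar v\big].$$
This function is continuous, and the conditioning event has probability at least $1/2$. We have $g(a/(1+c))\leq a<s$ and $g(a)\geq(1+c-2\eta)a>s$. Choose $d\in(a/(1+c),a)$ with $g(d)=s$. Put $\underline v:=cd/x$, and define $D\in(1,1/c)$ by $cD=(1-x)\bar v+cd$. Bidder~1 deposits
$$d_1(v_1)=\begin{cases}0,& v_1<\underline v,\\ d,&\underline v\leq v_1<\bar v,\\ D,& v_1\geq\bar v.\end{cases}$$

\emph{On the path.} After deposit $0$, bidder~2 wins with bid $0$. After $D$, he faces a bid of at least $\bar v$ and cannot profit, since $v_2\leq(1+c)\bar v$. He stays out. After $d$, a bid $\beta\in(0,d)$ wins with probability at most $2\eta\beta<c\beta$ and makes a loss. The bid $d$ always wins and earns $v_2-g(d)$. So he bids $d$ if $v_2\geq s$ and otherwise stays out.

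The three deposits therefore give type $v$ of bidder~1 the profits $0$, $xv-cd$ and $v-cD$. Consecutive lines cross at $\underline v$ and $\bar v$, so each type chooses the best of the three. Call this profit $U(v)$, and let
$$R(v):=v-U(v)=\min\{v,\ (1-x)v+cd,\ cD\}.$$

\emph{Off the path.} An off-path deposit $e$ earns type $v$ at most $v-ce$. It earns exactly this if bidder~2 bids $0$, which is his best response to the belief $v_1=0$. So $e$ is equilibrium dominated for $v$ exactly when $R(v)<ce$. For $e>D$ this holds for all types, and any belief will do. For $e<D$ we give a belief on $\{v:R(v)\geq ce\}$ under which no type gains. This establishes both the equilibrium and the intuitive criterion.

Put $z:=a/(1+2c)$, $z':=(1-\delta)/(1+2c)$ and $p:=F(1-\delta)$. Then $\underline v<z<d$ and $1-2\delta<z'<\bar v$. Moreover,
\begin{equation}\label{slack}
p(1-z)+1-z'<x-cd,\qquad (1-x)(1-z)<(1-p)z'.
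\end{equation}
Indeed, as $c\to0$ these become $\frac13+\delta<\frac13+2\delta$ and $\frac{10}{27}-\frac{10}9\delta<\frac25-\frac25\delta$.

\emph{Case 1: $0<e\leq z$.} Bidder~2 believes $v_1=\bar v$. He bids $e$ if $v_2\geq(1+c)e$ and otherwise stays out. Since $(1+c)e\leq a$, the deviation earns at most $\eta(1+c)e-ce<0$.

\emph{Case 2: $e>z$, $e\neq d$ and $ce\leq R(z)$.} Bidder~2 believes that $v_1$ is $z$ or $z'$ with equal probability. His best bid is one of $0$, $z$ and $y:=\min\{e,z'\}$. Raising it from $0$ to $z$ gains $(v_2-z)/2-cz$, which is positive for $v_2>a$. Raising it from $z$ to $y$ gains $(v_2-y)/2-c(y-z)$, which is positive for $v_2>1-\delta$. So he bids at least $z$ if $v_2>a$, and he bids $y$ if $v_2>1-\delta$. Bidder~1 can beat $y$ only if $y=z'$. Since $F(a)=\eta a<ce$, type $v$ earns at most
$$p(v-z)^++(v-z')^+.$$
This is zero for $v\leq z$. On $[z,1]$ it is convex, and it lies below $xv-cd$ at both endpoints, by $z>\underline v$ and~\eqref{slack}. Hence it is at most $U(v)$.

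\emph{Case 3: $R(z)<ce<cD$.} Here $e>1$, and $ce=R(\tau)$ for some $\tau\in(z,\bar v)$. Bidder~2 believes $v_1=y:=\max\{\tau,z'\}$. He bids $y$ if $v_2\geq(1+c)y$, which has probability $\sigma:=1-F((1+c)y)$, and otherwise stays out. The gain of type $v$ from deviating is
$$R(v)-R(\tau)-\sigma\min\{v,y\}.$$
This is nonpositive for $v\leq\tau$, so let $v>\tau$. If $\tau\leq z'$, then $\sigma\geq1-p$, and by~\eqref{slack},
$$R(v)-R(\tau)\leq(1-x)(v-z)\leq(1-x)(1-z)v\leq(1-p)z'v\leq\sigma\min\{v,z'\}.$$
If $\tau>z'$, then $y=\tau\geq1/2$, and~\eqref{tail} gives $\sigma\geq2(1+c)(\bar v-\tau)$. So $R(v)-R(\tau)\leq\bar v-\tau\leq\sigma\tau$.

\emph{Efficiency.} Bidder~2 wins whenever $1-\delta\leq v_1<\bar v$ and $s\leq v_2\leq(1+c/2)a$. As $c\to0$, the probability of this event tends to $\frac25(\frac35-x)$, and the loss on it is at least $\frac59-\delta-o(1)$. Also $\OPT\leq\frac9{25}a+\frac{16}{25}+o(1)=\frac45+o(1)$. The efficiency is therefore at most
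$$1-\tfrac12\left(\tfrac4{15}-2\delta\right)\left(\tfrac59-\delta\right)+o(1).$$
For small enough $\delta$, and then small enough $c$, this is below $\frac{25}{27}+\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{generalbound}]
Write $\alpha:=\alpha_n$ and $\varepsilon:=1-\alpha$, so that $(\alpha/\varepsilon-1)^2=2n/(n-1)$. In a realization of the equilibrium, let $b:=b_w$, let $p\leq b$ be the price, and define
$$M_{n+1}:=b,\qquad M_i:=\max\{v_i,M_{i+1}\},\qquad \ell_i:=M_i-M_{i+1}.$$
Then $M_1=\max_iv_i$ and $\sum_i\ell_i=M_1-b$. Since $M_{i+1}\geq T_i$, we also have $\ell_i\leq(v_i-T_i)^+$. Define the weights
$$\theta_i:=\min\{\alpha,\varepsilon v_i/b_i\},\qquad\text{with }\theta_i:=\alpha\text{ if }b_i=0.$$
The weight $\theta_i$ is a function of $I_i$. Multiplying Lemma~\ref{security} by it and summing gives
$$E\Big[\sum_i\theta_i(u_i-\ell_i)\Big]\geq-\alpha c\sum_iE[v_i]\geq-\alpha nc\,\OPT.$$
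It therefore suffices to show that in every realization
\begin{equation}\label{certificate}
\alpha M_1+\sum_i\theta_i(u_i-\ell_i)\leq v_w.
\end{equation}
The left side equals $\alpha b+\theta_w(v_w-p)+\sum_i(\alpha-\theta_i)\ell_i$. Since $\ell_w\leq v_w-b$, it is at most
$$\alpha v_w+\theta_w(b-p)+S,\qquad\text{where }S:=\sum_{i\neq w}(\alpha-\theta_i)\ell_i.$$
We have $\theta_w(b-p)\leq\varepsilon(v_w-p)$. This is clear if $b=0$, and otherwise follows from $\theta_w\leq\varepsilon v_w/b$ and $v_w\geq b$. So~\eqref{certificate} follows once we show $S\leq\varepsilon p$.

Every loser bids at most $p$. If $p=0$, then $S=0$. Otherwise
$$\alpha-\theta_i\leq\frac\varepsilon p\Big(\frac{\alpha p}\varepsilon-v_i\Big)^+\qquad\text{for }i\neq w.$$
Consider the losers with a positive term in $S$. For them $M_i=v_i$, and the intervals $(v_i-\ell_i,v_i]$ are disjoint subsets of $[p,\alpha p/\varepsilon]$. Their valuations cut this interval into at most $n$ pieces. Let the lengths be $g_1,\dots,g_n$, padded with zeros if necessary. For each such loser, $\ell_i$ is at most the length of the piece that ends at $v_i$, and $\alpha p/\varepsilon-v_i$ is the total length of the later pieces. Hence
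$$S\leq\frac\varepsilon p\sum_{j<k}g_jg_k\leq\frac\varepsilon p\cdot\frac{n-1}{2n}\Big(\sum_jg_j\Big)^2=\varepsilon p\cdot\frac{n-1}{2n}\Big(\frac\alpha\varepsilon-1\Big)^2=\varepsilon p,$$
where the second step uses the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{generalexample}]
We use two facts about a last bidder with valuation $(1+c)z$, where $z>0$. If he is sure that some bid is at least $z$, staying out is optimal. If he is sure that the highest bid equals some $\beta\leq z$, matching it is optimal.

\emph{Two bidders.} Let $c\leq\delta\leq1/4$ and $m:=1-\delta$. Let $v_1=m$ with probability $\delta$, and $v_1=2$ otherwise. Independently, let $v_2=(1+c)m$ with probability $\frac12+\delta$, and $v_2=1+c$ otherwise.

Both types of bidder~1 deposit $1$. The low type of bidder~2 then stays out. The high type bids $1$, which earns $\delta^2$, whereas the bid $m$ earns $\delta^2+c(\delta-m)<\delta^2$. After any deposit $e\neq1$, bidder~2 believes $v_1=m$ and both his types bid $\min\{e,m\}$. A deviation thus earns bidder~1 at most $v_1-m$. For both types this is at most the equilibrium profit $(\frac12+\delta)v_1-c$. As $\delta\to0$ we get $W\to3/2$ and $\OPT\to2$.

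\emph{At least three bidders.} Put $k:=n-1\geq2$, $\Lambda:=\sqrt{2k/(k+1)}$ and $\Delta:=\Lambda/k$. Fix $0<\delta<1/(4k)$, and let $c$ be sufficiently small given $\delta$. Define
$$l_i:=i\delta,\qquad m_i:=1-i\delta,\qquad h_i:=1+(k+1-i)\Delta,\qquad \omega:=\frac{\Delta+\delta}{1-2k\delta}.$$
The states are as follows, for $i=1,\dots,k$, with probabilities proportional to the weights.
$$\begin{array}{c|c|c|c}
\text{state}&(v_1,\dots,v_k)&v_n&\text{weight}\\ \hline
S_0&(h_1,\dots,h_k)&1+c&1\\
A_i&(l_1,\dots,l_{i-1},h_i,0,\dots,0)&(1+c)m_i&\omega\\
B_i&(l_1,\dots,l_{i-1},m_i,0,\dots,0)&(1+c)m_i&\delta\\
C_i&(l_1,\dots,l_{i-1},l_i,0,\dots,0)&(1+c)l_i&\delta
\end{array}$$
A bidder $i\leq k$ with valuation $0$ stays out, which is optimal. With a positive valuation he deposits $D_i$, where $D_i:=1$ if all earlier deposits equal $1$, and $D_i:=h_1$ otherwise.

If $v_n=1+c$, bidder $n$ knows the state and hence all bids. He matches the highest bid if it is at most $1$, and otherwise stays out. If $v_n=(1+c)z$ with $z\in\{l_i,m_i\}$, he knows all valuations except possibly $v_i$, and he knows $v_i\geq z$. He stays out if $d_i=D_i$. If $d_i\neq D_i$, he believes $v_i=z$ and matches the highest bid implied by this belief. By the two facts above, these choices are optimal.

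Now consider bidder $i\leq k$ at any history. In the states $A_i,B_i,C_i$, the deposit $D_i$ wins at a price of at most $l_{i-1}$. After any other deposit $e$, bidder $n$ bids at least $\min\{e,z\}$, so bidder $i$ earns at most $v_i-z$. We check each positive type.
\begin{itemize}
\item Type $m_i$ knows that the state is $B_i$. Complying earns at least $m_i-l_{i-1}-ch_1>0$. Deviating earns at most $0$.
\item Type $l_i$ knows all earlier valuations and keeps his prior conditional on $v_i=l_i$. Complying earns at least $\delta\Pr[C_i\mid v_i=l_i]-ch_1>0$. Deviating earns at most $0$ in $C_i$. In his other possible states, bidder $i+1$ bids at least $l_{i+1}$ and beats him.
\item Type $h_i$, after some earlier deposit different from $1$, believes that the state is $A_i$. Such a history has probability zero in both $S_0$ and $A_i$. Complying earns at least $h_i-l_{i-1}-ch_1$, which exceeds $h_i-m_i$.
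\item Type $h_i$, when all earlier deposits equal $1$, assigns odds $1:\omega$ to $S_0$ and $A_i$. In $S_0$ a deviation earns at most $\Delta$. For $i<k$ this is because bidder $i+1$ then bids $h_{i+1}$, and for $i=k$ because bidder~1 has bid $1$. So complying is optimal if
$$\omega(h_i-l_{i-1})-c(1+\omega)\geq\Delta+\omega(h_i-m_i).$$
This holds for small $c$, since $\omega(m_i-l_{i-1})\geq\Delta+\delta$.
\end{itemize}
All these beliefs arise as limits of one family of trembles, in which the types $h_i$ err much less often than the other types.

In state $S_0$ everyone bids $1$ and bidder $n$ wins. In state $A_i$ bidder $i$ wins, which is efficient. Let $c\to0$ and then $\delta\to0$. In units of weight, the loss tends to $h_1-1=\Lambda$, and the optimal welfare tends to
$$h_1+\Delta\sum_{i=1}^kh_i=1+2\Lambda+\Lambda^2\,\frac{k+1}{2k}=2+2\Lambda.$$
Their ratio is $1/(2+2/\Lambda)=1-\alpha_n$.
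\end{proof}

\begin{proof}[Proof of Proposition~\ref{many}]
\emph{The guarantee.} Let $N_i:=\max\{b_1,\dots,b_i,v_{i+1},\dots,v_n\}$. Then $N_{i-1}-N_i\leq(v_i-T_i)^+$ and $v_i\leq N_{i-1}$. Lemma~\ref{security} gives
$$E[N_i]\geq(1-c)E[N_{i-1}]-E[u_i].$$
Since $u_i\geq0$, iterating yields $E[b_w]+\sum_iE[u_i]\geq(1-c)^n\OPT$. Both $E[b_w]$ and $\sum_iE[u_i]$ are at most $W$.

\emph{The example.} Fix $1<\rho<1+c$ and put $h_i:=\rho^{\,n-1-i}$ for $i\leq n-1$. Let $0<\delta\leq\min\{c/h_1,\,1+c-\rho\}$. Each bidder $i\leq n-2$ independently has valuation $h_i$ with probability $1-\delta$, and $0$ otherwise. Let $v_{n-1}=h_{n-1}=1$ and $v_n=1+c$ with certainty.

Call a history \emph{quiet} as long as all deposits are zero. It becomes \emph{open} after the first positive deposit. It becomes \emph{closed}, and stays so, once some bidder $j\leq n-2$ who faces an open history deposits exactly $h_j$. That bidder is believed to have valuation $h_j$. Every other positive deposit by one of the first $n-2$ bidders is attributed to valuation $0$. The strategies are:
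\begin{itemize}
\item At a closed history, everyone stays out.
\item Otherwise, bidder $i\leq n-2$ deposits $h_i$ if $v_i=h_i$ and the history is open, and stays out in all other cases. Bidder $n-1$ deposits $1$. Bidder $n$ matches $d_{n-1}$ if $d_{n-1}<1$, and otherwise stays out.
\end{itemize}
The beliefs agree with Bayes' rule wherever it applies.

At a closed history the believed bid $h_j>1$ leaves no profit for any later bidder. At other histories, the bids made so far by the first $n-2$ bidders are believed to be zero. Bidder $n$ then faces the bid $\min\{1,d_{n-1}\}$ and responds optimally. Bidder $n-1$ earns $1-c>0$, would lose with a smaller deposit, and gains nothing from a larger one.

It remains to check bidder $i\leq n-2$ with valuation $h_i$ at a quiet or open history. Suppose he makes a positive deposit $e$ that does not close it. Then some later bidder bids at least $1$, and with probability at least $1-\delta$ bidder $i+1$ bids $h_{i+1}$. If $e\leq1$, bidder $i$ loses. If $1<e\leq h_{i+1}$, he earns at most $\delta h_i-c\leq0$. If $e>h_{i+1}$, he earns at most
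$$h_i-(1-\delta)h_{i+1}-ch_{i+1}=(\rho-1-c+\delta)h_{i+1}\leq0.$$
So staying out is optimal at a quiet history. At an open history, depositing $h_i$ earns $(1-c)h_i>0$ and is optimal.

On the equilibrium path the first $n-2$ bidders stay out and bidder $n-1$ wins. Thus $W=1$, while $\OPT\geq(1-\delta)\rho^{\,n-2}$. Letting $\rho\to1+c$ and $\delta\to0$ completes the proof.
\end{proof}

\end{document}
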